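# Incentivising Exploration in Contextual Bandits with Only a Few Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform pays myopic users to explore $N$ items, and must post its payments before seeing their adversarial $d$-dimensional contexts. We ask how often these payments have to change. Suppose that the platform may run $K$ sales in $T$ rounds, and that arrivals react to its behaviour with a lag of $\ell$ rounds. We give a scheme whose regret plus payments is
$$\tilde O\Big(\Big(\sqrt T+\frac{T}{\sqrt{K\ell}}\Big)\,\ell^{\frac{(N-1)d}{2(K+1)}}\Big),$$
and prove matching lower bounds in three regimes. If arrivals never react, exactly $(N-1)d$ sales are needed for polynomially sublinear cost, and $\Theta(\log T/\log\log T)$ are needed for cost $\tilde O(\sqrt T)$. If they react after one round, the optimal cost is $\tilde\Theta(T/\sqrt K)$.

## 1 Introduction

Online stores and recommendation services learn about their items from users who pick whatever currently looks best. A platform can correct the resulting lack of exploration with discounts. In practice, a discount is often a *sale*: it is the same for everyone and stays in place for a while. Only a few sales can be run.

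Agrawal and Tulabandhula [1] model such a platform as a linear contextual bandit. Contexts are adversarial, and payments are posted before the context is known. Their scheme draws a new random payment vector for every user. We ask whether this constant redrawing is necessary. It might seem so, since the informative users can be rare and arrive at adversarial times, while a standing discount is also collected by everyone else.

Payments for exploration were introduced in [2], and studied for heterogeneous users in [3] and for linear models in [4, 5]. These works bound the money spent, rather than the number of different offers.

The closest results concern limited adaptivity. A learner that picks arms itself, after seeing the context, needs only $O(\log T)$ policy switches in fixed dimension [6]. Ruan, Yang and Zhou [7] show that this is nearly optimal. Their lower bound for $K$ switches in dimension $d$ has exponent $\frac12+\frac1{16K/d+2}$. Neither result transfers to our setting. Implementing one fixed policy can require a different payment for every user. Conversely, under a fixed payment the users' policy changes every round for free, because the displayed estimates change. Switching budgets without contexts are studied in [8, 9], and [9] obtains a $T/\sqrt K$ rate for online convex optimisation.

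*Main contributions:* First, we give a scheme with the guarantee in the abstract (Theorem 3.1). It uses non-negative payments, no forced exploration, and never more than $K$ sales. Second, we show that this guarantee, capped at $T$, is optimal up to logarithmic factors in each of the following cases (Theorems 3.2 and 3.3):

- $K\ge\log T$ or $\ell=1$;
- oblivious arrivals, when $N-1$ divides $K+1$ (so for every $K$ if $N=2$);
- two arms and any lag, when $d$ divides $K+1$.

Thus, to reach cost $\tilde O(\sqrt T)$, redrawing for nearly every user is necessary against a fully adaptive adversary. Against an oblivious one, exponentially fewer changes suffice.

## 2 Problem Statement

There are $N\ge2$ arms with unknown attributes $\mu_i\in\mathbb R^d$. The user in round $t\le T$ has context $\theta_t\in\mathbb R^d$. All these vectors have norm at most 1.

**User choice and reward model:** The platform displays estimates $\hat\mu_i^t$ and payments $p^t\in\mathbb R_{\ge0}^N$. The user picks $i_t\in\arg\max_i(\theta_t\cdot\hat\mu_i^t+p_i^t)$, with ties broken by a fixed rule.

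**Feedback model:** Only after this choice does the platform observe $\theta_t$, $i_t$ and $y_t=\theta_t\cdot\mu_{i_t}+\eta_t$. The noise is i.i.d., centred and 1-sub-Gaussian. We use ridge estimates in place of the least squares estimates of [1], so that no warm start is needed:
$$V_i^t=I+\sum_{s<t:\,i_s=i}\theta_s\theta_s^\top,\qquad \hat\mu_i^t=(V_i^t)^{-1}\sum_{s<t:\,i_s=i}y_s\theta_s .$$

**Arrival model:** An adversary with *lag* $\ell\in\{1,\dots,T\}$ chooses $\theta_t$ as a function of a private random seed and the transcript of rounds $1,\dots,t-\ell$. Lag 1 is the usual adaptive adversary, and lag $T$ is the oblivious one.

**Learning objective:** A *sale* is a maximal interval of rounds on which $p^t$ is constant and non-zero. Regret is measured at the true contexts: $r_t=\max_j\theta_t\cdot\mu_j-\theta_t\cdot\mu_{i_t}$. The *cost* is $C_T=\sum_t(r_t+p^t_{i_t})$. For $1\le K\le T$, let $\mathrm{Val}(K,\ell)$ be the minimax expected cost of randomised schemes that never run more than $K$ sales.

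Put $D=(N-1)d$. Throughout, $N$ and $d$ are fixed and $T$ is large. Constants may depend on $N$ and $d$, and tildes hide powers of $\log T$. We use four standard facts. The first three are Theorem 2 and Lemmas 11 and 12 of [6].

- **(F1)** Let $\beta=1+\sqrt{4d\log(2NT)}$. The event $\mathcal E$ that $|\theta\cdot(\hat\mu_i^t-\mu_i)|\le\beta\|\theta\|_{(V_i^t)^{-1}}$ for all $i,t,\theta$ has probability at least $1-T^{-2}$.
- **(F2)** If $A_1\succeq I$, $A_{t+1}=A_t+x_tx_t^\top$ and $\|x_t\|\le1$, then $\sum_{t\le T}\|x_t\|^2_{A_t^{-1}}\le2d\log(1+T)$.
- **(F3)** If $A\succeq B\succ0$, then $\|x\|^2_{B^{-1}}\le\frac{\det A}{\det B}\|x\|^2_{A^{-1}}$.
- **(F4)** Bandits with unit-variance Gaussian arms and means in $[0,1]$ have minimax regret $\Omega(\sqrt T)$ [10, Theorem 15.2]. Taking a constant context, the same holds here.

## 3 Algorithms and Guarantees

Our key idea is to time a sale by counting informative users instead of rounds. A sale opens after a randomly chosen informative user, and closes once a quota of further such users has arrived. However the adversary spaces these users, each round is then unlikely to fall inside a sale.

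The scheme has a weight $\omega\in(0,1]$ and maintains
$$A_i^t=I+\sum_{s<t:\,i_s=i}\omega_s\theta_s\theta_s^\top,\qquad W^t=NI+\omega\sum_{s<t}\theta_s\theta_s^\top .$$
Here $\omega_s=1$ if user $s$ was *served*, as defined below, and $\omega_s=\omega$ otherwise. Thus $A_i^t\preceq V_i^t$ and $W^t\preceq\sum_iA_i^t$. Time is cut into consecutive segments, each run as follows.

> **Algorithm 1: CBwSales (one segment).** Parameters: $\rho\ge1$, $\gamma\ge1$, $\tau\ge T^{-1/2}$.
>
> 1. *Freeze* copies $\hat\mu_i,A_i,W$ of the current values. Let $w_i(\theta)=\|\theta\|_{A_i^{-1}}$. Let $a(\theta)$ maximise $\mathrm{ucb}_i(\theta)=\theta\cdot\hat\mu_i+2\beta w_i(\theta)$, and put $w(\theta)=w_{a(\theta)}(\theta)$.
> 2. *Classes* are pairs $(i,c)$ with $c\in\{1,\frac12,\frac14,\dots\}$ and $c>\tau$. The quota of a class is $n_c=\lceil\rho/c^2\rceil$. A user is *flagged* if $w(\theta)>\max\{\tau,\sqrt\rho\,\|\theta\|_{W^{-1}}\}$. She then belongs to the class $(a(\theta),c)$ with $c/2<w(\theta)\le c$.
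> 3. *Tickets* are intervals laid end to end from 0. After the $j$-th user of class $(i,c)$ in the segment, lay ticket $j$ of that class, of length $c/\gamma$. If *opening tickets* are used, first lay tickets $1-n_c,\dots,0$ of every class, also of length $c/\gamma$.
> 4. *Sale.* Draw $U$ uniformly from $[0,1)$ at the start. The segment *wins* if $U$ falls in a ticket, say ticket $j$ of class $(i,c)$. In that case offer $5\beta c$ on arm $i$ while the number of earlier users of this class in the segment lies in $[j,j+n_c-1]$. All other payments are zero. Users of this class who arrive during the sale are *served*.
> 5. *End* the segment, and any sale, after the first round at which (a) the round number is $T$ or a multiple of $\ell$, (b) the current $\det W^{t+1}$ is at least $2\det W$, or (c) the total ticket length is at least 1.
>
> After $K$ wins, no more tickets are laid.

Write $c_t$ for the value of $c$ if user $t$ is flagged, and put $c_t=0$ otherwise. The *gain* of a segment is $X=mc^2$ if it serves $m$ users of class $(i,c)$, and $X=0$ if it does not win. There are $O(\log T)$ classes, and $\sum_{(i,c)}1/c\le2N/\tau$. A segment that ends by rule (c) always wins. At most $M-1$ segments end by rules (a) or (b), where
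$$M=\lceil T/\ell\rceil+d\log_2(1+T)+1=\tilde O(T/\ell).$$

Let $\mathcal F$ denote everything before a given segment, including the adversary's seed. A segment lasts at most $\ell$ rounds. Hence **its contexts, tickets and length are determined by $\mathcal F$, and $U$ is independent of them.**

**Lemma 3.1.** *On $\mathcal E$, every served user picks the discounted arm. Moreover, if $\rho_t,\gamma_t,\tau_t$ are the parameters in force in round $t$, then*
$$\mathbb E\,C_T=\tilde O\Big(\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tc_t+\sum_t\Big(\tau_t+\frac{\rho_t}{\gamma_t}\Big)+\sqrt{\frac{T\max_t\rho_t}{\omega}}\Big]\Big).$$

*Proof.* Let $\theta=\theta_t$ and $a=a(\theta)$. On $\mathcal E$, both the frozen and the current estimate of $\theta\cdot\mu_j$ have error at most $\beta w_j(\theta)$. So for every $j$,
$$\max\{\theta\cdot\mu_j,\ \theta\cdot\hat\mu_j^t\}\le\mathrm{ucb}_j(\theta)\le\mathrm{ucb}_a(\theta)\le\theta\cdot\hat\mu_a^t+4\beta w(\theta).$$
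A served user is offered $5\beta c>4\beta w(\theta)$ on arm $a$, which proves the first claim. Every user's choice satisfies $\theta\cdot\hat\mu_a^t\le\theta\cdot\hat\mu^t_{i_t}+p^t_{i_t}$. Therefore, on $\mathcal E$,
$$r_t\le p_{i_t}^t+\beta\|\theta_t\|_{(V^t_{i_t})^{-1}}+4\beta\big(c_t+\tau_t+\sqrt{\rho_t}\,\|\theta_t\|_{W^{-1}}\big).$$

By (F2) and Cauchy–Schwarz, the second term sums to $\tilde O(\sqrt T)$. By rule (b) and (F3), $\|\theta_t\|_{W^{-1}}^2\le2\|\theta_t\|^2_{(W^t)^{-1}}$. Applying (F2) to $\sqrt\omega\,\theta_t$ then gives $\sum_t\|\theta_t\|_{W^{-1}}=\tilde O(\sqrt{T/\omega})$.

At most $n_c\le2\rho/c^2$ tickets of each class put a given round inside a sale. Hence
$$\mathbb E\big[\max_ip_i^t\mid\mathcal F\big]\le\sum_{(i,c)}5\beta c\cdot\frac{n_cc}{\gamma}=\tilde O(\rho/\gamma).$$
Finally, $C_T\le(2+5\beta)T$ always, so $\mathcal E^c$ contributes $O(1)$. ∎

We measure progress by the potential
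$$\Psi=\frac{\prod_i\det A_i}{\det\sum_iA_i}.$$
The denominator removes the information that myopic users provide for free. This is why the exponent involves $(N-1)d$ instead of $Nd$.

**Lemma 3.2.**

1. *Adding $xx^\top$ to one $A_i$ never decreases $\Psi$.*
2. *Initially $\Psi=N^{-d}$. After contexts of total weight $s$ have been added, $\Psi\le(1+s)^D$.*
3. *Start from the frozen matrices, and add $m\le n_c$ contexts of class $(i,c)$ to $A_i$ with weight 1. With $X=mc^2$, this multiplies $\det A_i$ by at least $1+X/4$, and $\Psi$ by at least $\max\{1,X/30\}$.*

*Proof.* Let $A=\sum_jA_j$. In part 1, $\Psi$ is multiplied by $(1+\|x\|^2_{A_i^{-1}})/(1+\|x\|^2_{A^{-1}})\ge1$. Part 2 follows from $\det A_1\le\det A$.

For part 3, use $1+\operatorname{tr}G\le\det(I+G)\le e^{\operatorname{tr}G}$ for $G\succeq0$. Each added context has $\|\theta\|^2_{A_i^{-1}}>c^2/4$ and $\|\theta\|^2_{A^{-1}}\le\|\theta\|^2_{W^{-1}}\le c^2/\rho$. So the numerator grows by a factor of at least $1+X/4$, and the denominator by at most $e^2$. Since $4e^2<30$, the claim follows with part 1. ∎

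The order of the additions is irrelevant. So on $\mathcal E$, a segment with gain $X$ achieves the growth in part 3.

**Theorem 3.1.** *For all $K$ and $\ell$, CBwSales with suitable parameters gives*
$$\mathrm{Val}(K,\ell)=\tilde O\Big(\Big(\sqrt T+\frac T{\sqrt{K\ell}}\Big)\,\ell^{\frac D{2(K+1)}}\Big).$$

*Proof.* Let $\Gamma=5Nd\log(1+T)$, $L=\lceil\log_2T\rceil$ and $K_0=2L(4\Gamma+5)$.

**Case 1: $K\ge K_0$.** Use opening tickets, and set
$$\rho=\omega=1,\qquad q=\min\Big\{\frac12,\frac K{8LM}\Big\},\qquad\tau=\frac1{\sqrt{qT}},\qquad\gamma=2N\sqrt{T/q}.$$
Then $n_c=c^{-2}$ and $X\le1$. The opening tickets have total length at most $2N/(\tau\gamma)=q$.

We also stop laying tickets once the total gain of completed segments exceeds $\Gamma$. Since $\log(1+X/4)\ge X/5$ and $\sum_i\log\det A_i\le\Gamma/5$, this never happens on $\mathcal E$. For the moment, ignore the cap of $K$ wins.

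Consider a segment before the stop. A flagged user is served exactly when $U$ lies in one of the $n_c$ preceding tickets of her class. These tickets all lie in $[0,1)$, because the segment has not yet ended. So she is served with probability $1/(c_t\gamma)$, and
$$\mathbb E[X\mid\mathcal F]=\frac1\gamma\sum_{t\in\text{segment}}c_t,\qquad\Pr(\text{win}\mid\mathcal F)\le q+\mathbb E[X\mid\mathcal F].\tag{1}$$
The total gain is at most $\Gamma+1$, so $\mathbb E[\mathbf 1_{\mathcal E}\sum_tc_t]\le\gamma(\Gamma+1)$. By Lemma 3.1, the expected cost is $\tilde O(\sqrt{T/q})=\tilde O(\sqrt T+T/\sqrt{K\ell})$.

It remains to restore the cap. Condition on the past at the start of any segment, and let $H$ be the number of future wins. At most $M+H$ segments remain. So (1) gives $\mathbb EH\le\Gamma+1+q(M+\mathbb EH)$, whence $\mathbb EH\le2\Gamma+2+2qM$.

Put $b=\lceil4\Gamma+4+4qM\rceil\le K/L$. By Markov's inequality, $b$ further wins have conditional probability at most $1/2$. Iterating $L$ times, the cap is reached with probability at most $1/T$. It therefore adds $O(\beta)$ to the expected cost.

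**Case 2: $K<K_0$.** Set $\omega=\ell/T$ and use no opening tickets. A sale may be cut short by the end of its segment, so we re-plan after each win. *Phase* $k\in\{0,\dots,K\}$ consists of the segments preceded by exactly $k$ wins. Starting from $Z_0=2\cdot30^{K+1}N^d(1+(K+2)\ell)^D$, phase $k$ uses
$$\rho_k=Z_k^{1/(K+1-k)},\qquad\tau_k=\sqrt{M\rho_k/T},\qquad\gamma_k=4N\sqrt{M\rho_kT}.$$
If phase $k<K$ ends in a win of gain $X$, put $G_k=\min\{\rho_k,\max\{1,X\}\}$. If there is no such win, put $G_k=\rho_k$. Let $Z_{k+1}=Z_k/G_k$. Then
$$1\le\rho_0=O(\ell^{D/(K+1)}),\qquad\rho_{k+1}=\rho_k(\rho_k/G_k)^{1/(K-k)}\ge\rho_k.$$

*Re-planning is cheap.* Let $1\le x<\rho_k$. If $G_k\le x$, the sale served at most $x/c^2<n_c$ users. So the winning ticket was among the last $2x/c^2$ tickets of its class in its segment. In one segment, such tickets have total length at most $4Nx/(\tau_k\gamma_k)=x/(M\rho_k)$. A phase has at most $M$ segments. Hence, given the past, $\Pr(G_k\le x)\le x/\rho_k$, and $G_k/\rho_k$ stochastically dominates a uniform variable on $[0,1]$. It follows that
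$$\mathbb E\sqrt{\rho_K}\le\sqrt{\rho_0}\prod_{j=1}^K\int_0^1s^{-1/(2j)}ds=\sqrt{\rho_0}\prod_{j=1}^K\frac{2j}{2j-1}\le2\sqrt{K\rho_0}.$$

*Phases $k<K$.* The tickets of a segment have total length $\sum c_t/\gamma_k\le2$. So $\sum c_t\le2\gamma_k\Pr(\text{win}\mid\mathcal F)$ within that segment. A phase has at most one win, so it contributes at most $2\,\mathbb E\gamma_k$ to $\mathbb E\sum_tc_t$.

*Phase $K$.* On $\mathcal E$, we now have $\Psi\ge N^{-d}\prod_{k<K}(G_k/30)$. Suppose that a segment contained $n_c$ users of one class $(i,c)$. Adding their contexts to the frozen $A_i$ would give
$$\Psi\ge N^{-d}\,30^{-K-1}\rho_K\prod_{k<K}G_k=2(1+(K+2)\ell)^D.$$
But the total weight added would be at most $\omega T+K\ell+\ell=(K+2)\ell$, contradicting Lemma 3.2. So in each segment, each class has $m\le\rho_K/c^2$ users, who contribute $mc\le\sqrt{\rho_Km}$. By Cauchy–Schwarz, the phase contributes $\tilde O(\sqrt{\rho_KMT})$.

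Since $K=O(\log^2T)$, Lemma 3.1 bounds the expected cost by $\tilde O(\sqrt{MT}\,\mathbb E\sqrt{\rho_K})=\tilde O(\sqrt{\rho_0}\,T/\sqrt{K\ell})$. ∎

**Remark 3.1.** In Case 1, a discount of order $c$ is on offer with probability proportional to $1/c$. This is the profile of inverse gap weighting [11, 12]. The tickets couple these offers over time so that they seldom change. Freezing statistics until a determinant doubles comes from [6].

### 3.1 Lower Bounds for Arbitrary Payment Schemes

We now ask whether another scheme could do better. All instances below have standard Gaussian noise. In the first, the informative users leave as soon as they hear of a sale.

**Theorem 3.2.** *$\mathrm{Val}(K,\ell)=\Omega(\sqrt T+T/\sqrt{K\ell})$. For $d\ge2$, this holds for regret alone.*

*Proof.* Let $n=K\ell$ and $\epsilon=n^{-1/2}$. By (F4), we may assume $n\le T/6$. Take $\mu_1=e_1$, $\mu_2=e_2$ and all other attributes zero, where $e_2$ means $0$ if $d=1$. Call round $t$ *generous* if $p_1^t-p_2^t\ge\epsilon$. The adversary sends $\theta'=\epsilon e_2/4$ if round $t-\ell$ was generous, and $\theta=\epsilon e_1$ otherwise. A generous round with context $\theta$ is among the first $\ell$ rounds of its sale. So there are at most $n$ such rounds.

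Draw in advance a noise sequence for each arm and each of the two contexts. The contexts are orthogonal. So after $m$ pulls at a context of norm $s>0$, with reward sum $Y_m$, an arm's displayed value there is $Y_m/(s^{-2}+m)$.

For a standard Gaussian walk $S_m$, Ville's inequality applied to $e^{2sS_m-2s^2m}$ gives $\Pr(\exists m:S_m\ge s(s^{-2}+m))\le e^{-2}$. Hence, with probability at least $1-3e^{-2}$, the following hold at all times:

- at $\theta$, arm 2 displays more than $-\epsilon$;
- at $\theta'$, arm 1 displays more than $-\epsilon/4$ and arm 2 less than $\epsilon/2$.

Independently, with constant probability, the noise walk of arm 1 at $\theta$ satisfies $S_n\le-10\sqrt n$ and $\max_{m\le n}(S_{n+m}-S_n)\le2\sqrt n$. Then arm 1 displays at most $-2\epsilon$ at $\theta$ for all $n\le m\le2n$.

On these events, a pull of arm 1 at $\theta$ with count $m\in[n,2n]$ needs a generous round. So arm 1 is pulled at most $2n$ times at $\theta$. Let $T_g$ be the number of generous rounds. At least $T-T_g-2n$ users with context $\theta$ suffer regret $\epsilon$.

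At least $T_g-n$ generous rounds have context $\theta'$. If $d\ge2$, these users reject arm 2 and suffer regret $\epsilon/4$. If $d=1$, they collect at least $\epsilon$. The total is at least $\epsilon(T-3n)/4\ge\epsilon T/8$. ∎

For small $K$ we use *stages* of growing scale, an idea that also underlies [7]. The additional difficulty here is to show that myopic users cannot explore two arms under a single payment vector.

A stage is an interval of rounds with one repeated context $\theta\ne0$. There will be $J=O(\log T)$ stages. Let $P_0$ denote the instance in which every $\mu_i=0$, and draw in advance the rewards of each arm in each stage. Let $v_i=\|\theta\|^{-2}_{V_i^{-1}}$ at the start of a stage. By the Sherman–Morrison formula, after $m$ pulls in the stage arm $i$ displays
$$f_i(m)=\frac{v_if_i(0)+S_m}{v_i+m},\qquad0\le m\le T,$$
where $S_m$ is its reward sum in the stage. Given a number $\bar v\ge1$, put
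$$B=\beta\sqrt{\bar v},\qquad u=\lceil(24NJB)^2\rceil,\qquad h=\frac B{2u},\qquad\bar m=\frac{8\beta^2}{h^2}.$$
Then $\bar v\le u\le\bar m=\tilde O(\bar v)$.

An arm with current count $m$ is *learned* if $v_i+m>\bar m$. Its *floor* is $\phi_i=\min_{m\le m'\le T}f_i(m')$, which never decreases during the stage. A *run* is a maximal interval of constant payments within the stage.

**Lemma 3.3.** *In each run, at most one arm's floor rises. Just before $\phi_i$ rises, $\phi_i+p_i\ge\phi_j+p_j$ for all $j$.*

*Moreover, if $\bar m\le T$, there is an event $\mathcal G$ with $P_0(\mathcal G)\ge1/2$ on which, in every stage, each learned arm has floor above $-h/2$, and each arm with $v_i\le\bar v$ starts with floor at most $-h$.*

*Proof.* The floor $\phi_i$ rises only if arm $i$ is chosen while displaying $\phi_i$, and all its later values are strictly larger. Arm $j$ displays at least $\phi_j$, so this choice gives the inequality. The other arms' displays do not move. Hence arm $i$ is strictly preferred for the rest of the run.

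Let $\mathcal G$ be the event that $\mathcal E$ holds and each of the $NJ$ walks satisfies
$$S_m\ge-\beta\sqrt m\ \text{ for all }m\le T,\qquad\min_{m\le u}S_m\le-2B.$$
For one walk, the first condition fails with probability at most $1/T$. For the second, embed the walk in Brownian motion. By reflection, the motion fails to reach $-3B$ by time $u$ with probability at most $3B/\sqrt u\le1/(8NJ)$. Having reached it, the motion exceeds $-2B$ at the next integer time with probability at most $e^{-B^2/2}\le T^{-2}$. So $P_0(\mathcal G)\ge1/2$.

On $\mathcal G$ we have $|v_if_i(0)|\le\beta\sqrt{v_i}$. Thus $f_i(m)\ge-\sqrt2\beta/\sqrt{v_i+m}$, which exceeds $-h/2$ when $v_i+m>\bar m$. If $v_i\le\bar v$, then some $m\le u$ has $f_i(m)\le(B-2B)/(2u)=-h$. ∎

**Lemma 3.4.** *Fix an arm $i$ and a stage with context $\theta$. Let $F$ be the event that the stage lasts $n\ge2\bar m$ rounds and ends with $i$ unlearned. Suppose that $\|\nu\|\le1$, that $\theta\cdot\nu=\bar m^{-1/2}$, and that on $F$*
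$$Q:=\sum_{t:\,i_t=i}(\theta_t\cdot\nu)^2\le2,$$
*where the sum runs from round 1 to the end of the stage. Then changing $\mu_i$ to $\nu$ gives expected regret $\Omega(P_0(F)^2\,n/\sqrt{\bar m})$.*

*Proof.* Let $P_1$ be the new law and $\delta_t=\mathbf 1\{i_t=i\}\,\theta_t\cdot\nu$. Up to the end of the stage,
$$\Lambda:=\frac{dP_0}{dP_1}=e^Q\exp\Big(-\sum_t\delta_ty_t-\frac Q2\Big),$$
and the second factor has $P_0$-mean 1. By Cauchy–Schwarz,
$$P_0(F)^2\le\mathbb E_0[\mathbf 1_F\Lambda]\;\mathbb E_0[\mathbf 1_F/\Lambda]\le e^2P_1(F).$$
On $F$, at least $n/2$ users miss arm $i$, and each suffers regret $\bar m^{-1/2}$. ∎

**Theorem 3.3.**

*(a) With $J=\lceil(K+1)/(N-1)\rceil$, we have $\mathrm{Val}(K,T)=\tilde\Omega\big(\min\{T,\,T^{\frac12+\frac d{2J}}\}\big)$. This holds for regret alone.*

*(b) If $N=2$ and $\kappa=\lceil(K+1)/d\rceil$, then $\mathrm{Val}(K,\ell)=\tilde\Omega\big(\frac T{\sqrt{K\ell}}\,\ell^{\frac1{2\kappa}}\big)$ for every $\ell$.*

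*Proof.* By Theorem 3.2, we may assume $K\le\log T$. Rounds left over after the last stage have context zero.

**(a)** Let $n=\lfloor T/J\rfloor$, $g=n^{\min\{1,d/J\}}$ and $\bar v=n/(g-1)$. If $g<2$ or $\bar m>n/2$, then $g=\tilde O(1)$ and (F4) suffices. Assume otherwise.

We first construct vectors $z_1,\dots,z_J$ such that $\Sigma_k=I+\sum_{s<k}z_sz_s^\top$ satisfies
$$\|z_k\|^2_{\Sigma_k^{-1}}=g-1,\qquad\Sigma_{k+1}\preceq nI.$$
The construction fills one eigenvalue at a time, in the spirit of [13]. We maintain that $\det\Sigma_k=g^{k-1}$, and that the eigenvalues lie in $[1,n]$ with at most one in $(1,n)$. Since $g\det\Sigma_k\le n^d$, there is a largest eigenvalue $x$ below $n$.

- If $gx\le n$, take $z_k$ along its eigenvector. This replaces $x$ by $gx$.
- Otherwise, $g\det\Sigma_k\le n^d$ forces another eigenvalue to equal 1. Move $z$ between these two eigendirections, keeping $\|z\|^2_{\Sigma_k^{-1}}=g-1$. The top eigenvalue of $\Sigma_k+zz^\top$ on their plane moves continuously from $\max\{x,g\}\le n$ to $gx>n$. Choose $z_k$ where it equals $n$. The other eigenvalue is then $gx/n\in(1,n)$.

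Stage $k$ consists of $n$ users with context $\theta^{(k)}=z_k/\sqrt n$, which has norm at most 1. At its start $V_i\preceq\Sigma_k$, so $v_i\le\bar v$ for every arm.

Suppose that $\mathcal G$ holds and that all arms are learned in some stage. By Lemma 3.3, all $N$ floors cross from at most $-h$ to above $-h$, and they do so in different runs. At every crossing but the first, another arm has a strictly higher floor, so the payment vector is non-zero. Hence $N-1$ sales begin within this stage.

Since $(N-1)J>K$, on $\mathcal G$ some stage ends with an unlearned arm. So there are a fixed stage $k$ and arm $i$ with $P_0(F)\ge1/(2NJ)$. Take $\nu=\bar m^{-1/2}\,\bar v\,\Sigma_k^{-1}\theta^{(k)}$. Then $\theta^{(k)}\cdot\nu=\bar m^{-1/2}$ and $\|\nu\|^2_{\Sigma_k}=\bar v/\bar m\le1$. Thus $\|\nu\|\le1$, and earlier stages contribute at most 1 to $Q$. On $F$, stage $k$ also contributes at most 1. Lemma 3.4 gives regret $\tilde\Omega(n/\sqrt{\bar v})=\tilde\Omega(\sqrt{Tg})$.

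**(b)** Let $J=\kappa d>K$, $n=\lfloor T/(2J)\rfloor$, $g=\ell^{1/\kappa}$ and $\bar v=2\ell/g$. If $\bar m>\min\{\ell,n/2\}$, then $g=\tilde O(1)$ and Theorem 3.2 suffices. Assume otherwise.

For each coordinate vector $e$ in turn, run stages with contexts $\sqrt{g^k/\ell}\;e$ for $k=1,\dots,\kappa$. Precede each stage by a *pause* of $n$ users with context zero. End a stage after $n$ rounds, or as soon as the adversary sees that both arms are learned.

Every stage starts with $\min_iv_i\le\bar v$. Indeed, the first stage of a coordinate has $v_i=\ell/g$. A stage that starts with $\min_iv_i\le\bar v$ ends with counts $m_i$ satisfying $\min_i(v_i+m_i)\le\bar m+\ell\le2\ell$. Passing to the next context divides these quantities by $g$.

Suppose that $\mathcal G$ holds and that total payments are below $hn/4$. We claim that if both arms are learned in a stage, then a sale begins in that stage or in its pause.

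If not, the stage has at most two runs: an old sale followed by zero payments. The old sale's largest payment was collected throughout the pause, so all payments in the stage are below $h/4$. Let arm $i$ have $v_i\le\bar v$, and let $j$ be the other arm. By Lemma 3.3, when $\phi_i$ first rises we have $\phi_j<-3h/4$. So $\phi_j$ must rise in a later run, which is the second. Then $\phi_i$ cannot rise in the second run, so it already exceeds $-h/2$ when that run starts. The inequality of Lemma 3.3 now forbids $\phi_j$ from rising. This contradiction proves the claim.

Since $J>K$, on $\mathcal G$ either payments reach $hn/4$, or some stage lasts $n$ rounds and ends with an unlearned arm. If the former has $P_0$-probability at least $1/4$, the expected cost is $\Omega(n/\sqrt{\bar m})$.

Otherwise some fixed stage, with context $\theta$, and some arm $i$ have $P_0(F)\ge1/(8J)$. Take $\nu=\bar m^{-1/2}\theta/\|\theta\|^2$. Then $\|\nu\|^2\le\ell/(g\bar m)\le1$. As $V_i$ is diagonal, $Q\le(v_i+m_i)/\bar m\le1$ on $F$, so Lemma 3.4 applies. In both cases the cost is $\tilde\Omega(n/\sqrt{\bar v})=\tilde\Omega(T\sqrt{g/\ell})$. ∎

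**Remark 3.2.** The oblivious thresholds in the abstract hold for all $N$ and $d$. If $K<D$, then $J\le d$ in Theorem 3.3(a), and the regret is $\tilde\Omega(T)$. If $K\ge D$, Theorem 3.1 gives cost $\tilde O(T^{1-1/(2D+2)})$. For $K\geq D$, both bounds have the form $T^{1/2+\Theta(1/K)}$ up to logarithms. So cost $\tilde O(\sqrt T)$ is possible exactly when $K=\Omega(\log T/\log\log T)$.

**Remark 3.3.** In all our lower bounds the platform can predict the next context. So in the regimes where the bounds match, seeing contexts before posting would save at most logarithmic factors.

## 4 Conclusion

We studied how often a platform must change its payments in order to learn from myopic users with adversarial contexts. The answer depends on how quickly arrivals react. For $K\ge\log T$, the optimal cost is $\tilde\Theta(\sqrt T+T/\sqrt{K\ell})$. With fewer sales there is an additional factor, whose exponent we determined in two regimes. Several questions remain.

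- When $K<\log T$ and the divisibility conditions fail, our bounds for oblivious arrivals and for two arms differ by a rounding of $K+1$.
- For $N\ge3$, few sales and intermediate lags, we have not determined the exact exponent.
- We did not optimise the dependence on $N$ and $d$ outside the exponent, and we have not tested the scheme empirically.

## References

[1] P. Agrawal, T. Tulabandhula. Incentivising exploration and recommendations for contextual bandits with payments. arXiv:2001.07853, 2020.

[2] P. Frazier, D. Kempe, J. Kleinberg, R. Kleinberg. Incentivizing exploration. EC, 2014.

[3] B. Chen, P. Frazier, D. Kempe. Incentivizing exploration by heterogeneous users. COLT, 2018.

[4] S. Kannan, M. Kearns, J. Morgenstern, M. Pai, A. Roth, R. Vohra, Z. S. Wu. Fairness incentives for myopic agents. EC, 2017.

[5] H. Wang et al. Incentivizing exploration in linear bandits under information gap. arXiv:2104.03860, 2021.

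[6] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[7] Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.

[8] D. Simchi-Levi, Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

[9] L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS, 2020.

[10] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[12] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[13] P. Casazza, M. Fickus, D. Mixon, Y. Wang, Z. Zhou. Constructing tight fusion frames. *Applied and Computational Harmonic Analysis*, 2011.
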